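\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Distinguishability Bound\\ for Diffusions over Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classifiers that diffuse labels over a graph must decide how many random walk steps to use. Berberidis, Nikolakopoulos, and Giannakis bounded the length beyond which one more step changes the classifier output by at most a given tolerance. Their proof compares four landing probability vectors with the stationary distribution. The present note gives a shorter proof that makes no such comparison. The change in the output contains the graph Laplacian as a factor, and this factor removes the stationary component by itself. The original argument establishes the bound rounded up to an integer, and that form now follows by reading off the eigenvalues of one matrix. Nonnegativity of the seed vectors further yields the bound as it was stated, \emph{without rounding}, whenever its value is at least one.
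\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{R}{andom} walks offer an inexpensive way to classify the nodes of a graph from a few labeled examples. One starts a walk at the labeled nodes of each class, and scores every node by a weighted sum of the probabilities of landing on it. Geometric weights give the Personalized PageRank (PPR) classifier~\cite{lin}, Poisson weights give the heat kernel~\cite{chungheat}, and the adaptive diffusions of~\cite{bng} learn the weights from the labels.

Every additional step costs a matrix-vector product, and in the adaptive case also a parameter. The main theorem of~\cite{bng} (Theorem~1 there) limits the number of steps worth taking. It bounds the \emph{$\gamma$-distinguishability threshold} in terms of the spectral gap, the node degrees, and the number of labels per class.

Here we reprove that theorem from a single observation: the threshold concerns a \emph{difference of consecutive steps}, and taking this difference amounts to applying the Laplacian. On the range of the Laplacian the walk is a strict contraction, so its limit never needs to be identified and subtracted. The proof uses none of the results in~\cite{bng}.

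Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:main} states the theorem. Section~\ref{sec:remarks} compares the argument with earlier ones, and Section~\ref{sec:conclusions} offers closing comments. The full proof and its specialization to PPR are in the Appendix.

\noindent\textbf{Notation.} Matrices and column vectors are set in bold upper and lower case, respectively. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the induced norm of a matrix. Logarithms are natural.

\section{Problem Statement and Modeling}\label{sec:problem}

Let $\mathbf{W}$ be the symmetric, entrywise nonnegative weight matrix of a graph on a set $\mathcal{V}$ of $N\geq 2$ nodes. Collect the degrees $d_i:=\sum_j W_{ij}>0$ in the diagonal matrix $\mathbf{D}$, and put $\mathbf{S}:=\mathbf{D}^{-1/2}\mathbf{W}\mathbf{D}^{-1/2}$. The transition matrix and the normalized Laplacian are
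\begin{equation}\label{eq:H}
\mathbf{H}:=\mathbf{W}\mathbf{D}^{-1}=\mathbf{D}^{1/2}\mathbf{S}\mathbf{D}^{-1/2},
\qquad
\tilde{\mathbf{L}}:=\mathbf{I}-\mathbf{S}.
\end{equation}
We use the standard fact that the symmetric matrix $\tilde{\mathbf{L}}$ has eigenvalues $0=\mu_1\leq\cdots\leq\mu_N\leq 2$, so that $\|\mathbf{S}\|=1$; see~\cite[Ch.~1]{chung}. By the definition of the gap $\mu':=\min\{\mu_2,2-\mu_N\}$, we have
\begin{equation}\label{eq:gap}
|1-\mu_n|\leq 1-\mu',\qquad n=2,\ldots,N.
\end{equation}
As in~\cite{bng}, we take $\mu'>0$, meaning that the graph is connected and non-bipartite. Otherwise the bound below has no finite value.

Each class $c\in\{+,-\}$ has a nonempty set $\mathcal{L}_c\subset\mathcal{V}$ of labeled nodes. Its seed vector $\mathbf{p}_c$ equals $1/|\mathcal{L}_c|$ on $\mathcal{L}_c$ and zero elsewhere, and its $k$-step landing probabilities are $\mathbf{p}_c^{(k)}:=\mathbf{H}^k\mathbf{p}_c$. For coefficients $\boldsymbol{\theta}$ in the simplex $\mathcal{S}^K:=\{\boldsymbol{\theta}\in\mathbb{R}^K:\boldsymbol{\theta}\geq\mathbf{0},\ \mathbf{1}^\mathsf{T}\boldsymbol{\theta}=1\}$, the classifier labels the nodes by the signs of the entries of
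\begin{equation}\label{eq:y}
\mathbf{y}:=\sum_{k=1}^{K}\theta_k\big(\mathbf{p}_+^{(k)}-\mathbf{p}_-^{(k)}\big).
\end{equation}

\section{The Distinguishability Threshold}\label{sec:main}

The value of a longer walk is measured in~\cite{bng} by advancing the last term of \eqref{eq:y} one step.

\begin{definition}[$\gamma$-distinguishability threshold~\cite{bng}]
Let $\check{\mathbf{y}}$ result from \eqref{eq:y} when $\mathbf{p}_c^{(K)}$ is replaced by $\mathbf{p}_c^{(K+1)}$ for both classes. Given $\gamma>0$, the threshold $K_\gamma$ is the least positive integer $K$ such that $\|\mathbf{y}-\check{\mathbf{y}}\|\leq\gamma$ for all $\boldsymbol{\theta}\in\mathcal{S}^K$.
\end{definition}

Since all of $\mathcal{S}^K$ is covered, a bound on $K_\gamma$ applies to any rule for choosing the coefficients. With $d_{\max}:=\max_{i\in\mathcal{V}}d_i$ and $d_{\min c}:=\min_{i\in\mathcal{L}_c}d_i$, abbreviate
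\begin{equation*}
C:=\sqrt{d_{\max}}\left(\sqrt{\frac{1}{d_{\min -}|\mathcal{L}_-|}}+\sqrt{\frac{1}{d_{\min +}|\mathcal{L}_+|}}\right).
\end{equation*}
Inequality \eqref{eq:main} below is that of \cite[Thm.~1]{bng}. Its proof is given in Appendix~A.

\begin{theorem}\label{thm}
Let $\gamma>0$ and $B:=\frac{1}{\mu'}\log\frac{2C}{\gamma}$. Then $\|\mathbf{y}-\check{\mathbf{y}}\|\leq\gamma$ for every positive integer $K\geq B-1$ and every $\boldsymbol{\theta}\in\mathcal{S}^K$. In particular,
\begin{equation}\label{eq:main}
K_\gamma\leq\frac{1}{\mu'}\log\frac{2C}{\gamma}
\end{equation}
if $B\geq 1$, and $K_\gamma=1$ if $B<1$.
\end{theorem}

\noindent\textbf{Remark 1.} The case $B<1$ is not singled out in~\cite{bng}. It has to be, because the classifier uses at least one step, whereas $B$ is negative for large $\gamma$. Thus, Theorem~\ref{thm} establishes \eqref{eq:main} in every case where a positive integer can satisfy it. The argument in \cite[App.~B]{bng} ends with $\lceil B\rceil$ steps, which is one more than \eqref{eq:main} allows unless $B$ is an integer.

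The proof also keeps track of the last coefficient $\theta_K$, and so gives a smaller threshold when the coefficients decay. Appendix~B works this out for PPR.

\section{Contributions in Context of Prior Works}\label{sec:remarks}

The closest work is \cite[App.~B]{bng}, which contains the only earlier proof known to us. It separates step $K$ from step $K+1$, and then one class from the other, leaving four distances to the stationary distribution. To estimate them, it writes that distribution as a projection on the leading eigenvector of $\mathbf{S}$, subtracts the rank-one projector from $\mathbf{S}^K$, and bounds the remainder. The estimates for the two steps are then recombined. This is the classical route to mixing bounds~\cite[Sec.~1.5]{chung}. Distance to stationarity is likewise used to choose propagation depths in~\cite{zhang,huang}, while the information carried by late steps on random graphs is studied in~\cite{li}.

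In the present proof the two steps are never separated. The identity \eqref{eq:factor} replaces the stationary distribution, the projection formula, the rank-one correction, the second estimate, and the recombination. Keeping the steps together also exposes the nonnegative inner product that is dropped in \eqref{eq:seed}. This turns a factor $2$ into $\sqrt{2}$, which is enough to dispense with rounding.

The individual tools are not new. The symmetrization \eqref{eq:H}, the estimate of $\|\mathbf{D}^{-1/2}\mathbf{p}_c\|$, and the inequality $1-\mu'\leq e^{-\mu'}$ are shared with~\cite{bng}. Differences of consecutive landing probabilities also appear in that paper, where they speed up the evaluation of a Laplacian regularizer, but they are not exploited in the proof of the theorem. More broadly, operators of the form $(\mathbf{I}-\mathbf{H})\mathbf{H}^K$ are the basic object in the study of time regularity of random walks; see, e.g.,~\cite{blunck,dungey}.

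\section{Conclusions}\label{sec:conclusions}

The distinguishability bound follows from contraction of the walk on the range of the Laplacian, and it holds without rounding. The argument covers all simplex coefficients and arbitrary nonnegative edge weights. It does rely on the symmetry of $\mathbf{S}$, so an extension to directed graphs would need a substitute for the eigenvalue gap $\mu'$.

\appendix

\subsection{Proof of Theorem 1}

Fix $K\geq1$ and $\boldsymbol{\theta}\in\mathcal{S}^K$, and let $\mathbf{x}_c:=\mathbf{D}^{-1/2}\mathbf{p}_c$. Only the last terms of $\mathbf{y}$ and $\check{\mathbf{y}}$ differ, so \eqref{eq:H} gives
\begin{align}
\mathbf{y}-\check{\mathbf{y}}
&=\theta_K\mathbf{H}^K(\mathbf{I}-\mathbf{H})(\mathbf{p}_+-\mathbf{p}_-)\nonumber\\
&=\theta_K\mathbf{D}^{1/2}\,\mathbf{S}^K\tilde{\mathbf{L}}\,(\mathbf{x}_+-\mathbf{x}_-).\label{eq:factor}
\end{align}
Both $\mathbf{x}_c$ and $\mathbf{S}\mathbf{x}_c$ have nonnegative entries, and hence a nonnegative inner product. Since $\|\mathbf{S}\|=1$, it follows that
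\begin{align}
\|\tilde{\mathbf{L}}\mathbf{x}_c\|^2
&=\|\mathbf{x}_c-\mathbf{S}\mathbf{x}_c\|^2\leq 2\|\mathbf{x}_c\|^2\nonumber\\
&=\sum_{i\in\mathcal{L}_c}\frac{2}{d_i|\mathcal{L}_c|^2}
\leq\frac{2}{d_{\min c}|\mathcal{L}_c|}.\label{eq:seed}
\end{align}
Because $\mu_1=0$, the vector $\tilde{\mathbf{L}}\mathbf{x}_c$ is a combination of orthonormal eigenvectors for $\mu_2,\ldots,\mu_N$. By \eqref{eq:gap}, applying $\mathbf{S}^K$ multiplies its norm by at most $(1-\mu')^K$. With $\|\mathbf{D}^{1/2}\|=\sqrt{d_{\max}}$, the triangle inequality in \eqref{eq:factor} now yields
\begin{equation}\label{eq:decay}
\|\mathbf{y}-\check{\mathbf{y}}\|\leq\sqrt{2}\,\theta_K\,C\,(1-\mu')^K.
\end{equation}
The inequality $t\leq e^{t-1}$, at $t=1-\mu'$ and at $t=2(1-\mu')$, shows that
\begin{equation*}
1-\mu'\leq e^{-\mu'}
\quad\text{and}\quad
1-\mu'\leq\tfrac{e}{2}\,e^{-2\mu'}\leq\sqrt{2}\,e^{-2\mu'}.
\end{equation*}
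Use the first estimate for $K-1$ of the nonnegative factors $1-\mu'$ in \eqref{eq:decay}, and the second for the remaining one. As $\theta_K\leq1$, we obtain
\begin{equation*}
\|\mathbf{y}-\check{\mathbf{y}}\|\leq 2C\,e^{-(K+1)\mu'},
\end{equation*}
which is at most $\gamma$ when $K\geq B-1$. The claims on $K_\gamma$ follow by taking $K=\max\{1,\lfloor B\rfloor\}$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Remark 2.} For the rounded bound proved in~\cite{bng}, even less is needed. The symmetric matrix $\mathbf{S}^K\tilde{\mathbf{L}}$ has eigenvalues $\mu_n(1-\mu_n)^K$. The first is zero, and the others have modulus at most $2e^{-K\mu'}$. Hence \eqref{eq:factor} and $\|\mathbf{x}_c\|^2\leq 1/(d_{\min c}|\mathcal{L}_c|)$ give $\|\mathbf{y}-\check{\mathbf{y}}\|\leq 2Ce^{-K\mu'}$, which is the final estimate of \cite[App.~B]{bng}.

\subsection{Bound for PageRank}

Estimate \eqref{eq:decay} requires nothing of the coefficients except $\theta_K\geq0$. For PPR with parameter $0<\alpha<1$ we have $\theta_K=(1-\alpha)\alpha^K$, and therefore
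\begin{equation*}
\|\mathbf{y}-\check{\mathbf{y}}\|\leq\sqrt{2}\,(1-\alpha)\,C\,e^{-K(\mu'-\log\alpha)}.
\end{equation*}
This is at most $\gamma$ for every positive integer
\begin{equation*}
K\geq\frac{1}{\mu'-\log\alpha}\log\frac{\sqrt{2}\,(1-\alpha)\,C}{\gamma},
\end{equation*}
which is the sufficient condition derived in \cite[App.~C]{bng}, with $\sqrt{2}$ in place of $2$.

\end{document}
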